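# Near-Optimal Complexity of Incremental Gradient Methods in General Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider minimizing the average of $m$ smooth convex functions plus a convex regularizer, where the average is strongly convex and the condition number $Q$ is measured in an arbitrary norm. In the Euclidean norm, variance reduction reaches relative accuracy $\epsilon$ with $O((m+Q)\log(1/\epsilon))$ component gradients. We show that this guarantee fails in general norms, and we determine what replaces it up to logarithmic factors. A new randomized algorithm needs $O((m+Q^{3/2}\log^{3/2}Q)\log(1/\epsilon))$ gradients in every norm and every dimension. Conversely, for $m\ge4$, large $Q$ and small $\epsilon$, we construct a norm in very high dimension for which every randomized algorithm needs $\Omega(Q\sqrt{\min\{m,Q\}}\log(1/\epsilon))$ gradients. In the same parameter range, and in the worst case over norms, the cyclic proximal incremental aggregated gradient method is optimal among deterministic algorithms up to a constant factor. The Euclidean guarantee also fails in every Schatten $p$-norm with $p>2$, on sufficiently wide matrices.

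## 1 Introduction

Our subject is the *composite finite-sum problem*

$$\min_{x\in\mathbb R^n}F(x)\triangleq f(x)+r(x),\qquad f(x)=\frac1m\sum_{i=1}^mf_i(x),\tag{1}$$

where the components $f_i$ are smooth and convex, $f$ is strongly convex, and $r$ is convex. Smoothness and strong convexity refer to a given norm $\|\cdot\|$, which need not be Euclidean. Their ratio is the condition number $Q$.

A basic iteration for (1) is

$$x_{k+1}\in\arg\min_x\Big\{\langle g_k,x\rangle+r(x)+\frac1{2\eta}\|x-x_k\|^2\Big\}.\tag{2}$$

With $g_k=\nabla f(x_k)$, this is the proximal gradient (PG) method. When $g_k$ averages stored component gradients that are at most $K$ iterations old, it is the proximal incremental aggregated gradient (PIAG) method. In the Euclidean norm, Vanli, Gürbüzbalaban and Ozdaglar [19] bound the iteration counts of these methods by $O(Q\log(1/\epsilon))$ and $O(Q(K+1)\log(1/\epsilon))$. They track objective values rather than distances to the solution, an approach that can be adapted to any norm (Theorem 4.1). They also note that PIAG is typically much faster than PG for large $m$. Yet with a cyclic order, both bounds amount to $O(mQ\log(1/\epsilon))$ component gradients. We ask how much an incremental method can provably gain when Euclidean geometry is not available.

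The Euclidean answer is well known. Variance reduction gives $O((m+Q)\log(1/\epsilon))$ [5, 18, 21], and acceleration gives the essentially optimal $O((m+\sqrt{mQ})\log(1/\epsilon))$ [3, 13, 20]. The non-Euclidean versions in [3, 13] require strong convexity relative to a known distance-generating function. Similarly, [6] places the strong convexity in the known regularizer. In our setting it belongs to the unknown function $f$. Passing to a nearby Euclidean norm may square the condition number, so the known methods give $O((m+\sqrt m\,Q)\log(1/\epsilon))$. Non-Euclidean lower bounds have been proved for a single smooth convex function [8] and under relative smoothness [2], but they do not address finite sums. For least squares and related linear models, subsampling and acceleration have been combined to obtain rates of the kind we prove [1, 10]. The analysis of subsampled preconditioners in [9] relies on uniform concentration of Hessians, which our assumptions do not provide.

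**Contributions.** Let $T_{\rm rand}$ and $T_{\rm det}$ be the numbers of component gradients needed by the best randomized and deterministic algorithms, in the worst case over dimensions and norms. For $m\ge4$, $Q\ge4\cdot10^4$ and $\epsilon\le10^{-4}$, we prove

$$c\Big(m+Q\sqrt{\min\{m,Q\}}\,\log\tfrac1\epsilon\Big)\ \le\ T_{\rm rand}\ \le\ C\Big(m+Q\sqrt{\min\{m,\,Q\log^3Q\}}\Big)\log\tfrac1\epsilon,\tag{3}$$

with absolute constants $c,C>0$ (Corollaries 2.3 and 3.6). For $m\le Q$, the complexity is therefore $\Theta(\sqrt m\,Q\log(1/\epsilon))$. For $m\ge Q$ and fixed $\epsilon$, it is $m+Q^{3/2}$ up to a factor $O(\log^{3/2}Q)$. The upper bound rests on a dimension-free sampling inequality (Lemma 2.1). The lower bound distributes the edges of a network among the components, so that optimization becomes a percolation process.

In the same range we prove $T_{\rm det}=\Theta(mQ\log(1/\epsilon))$, attained by cyclic PIAG (Section 4). We also show that the $m+Q$ guarantee fails in Schatten $p$-norms with $p>2$, including the spectral norm (Section 5).

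The lower bounds use extremely large dimensions, and the norm behind (3) is built for the purpose. The factor $\log^{3/2}Q$, and the factor $\log(1/\epsilon)$ multiplying $m$, are not matched by our lower bound.

## 2 Convergence Analysis

We write $\|\cdot\|_*$ for the dual norm, and call $\phi$ $L$-smooth if $\|\nabla\phi(x)-\nabla\phi(y)\|_*\le L\|x-y\|$ for all $x,y$. We set $D_\phi(x,y)\triangleq\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle$. Our standing assumptions are the following.

- **(A.1)** Each $f_i$ is convex and $L_i$-smooth on $\mathbb R^n$, with $L_i>0$. For some $\mu>0$, $D_f(x,y)\ge\frac\mu2\|x-y\|^2$ for all $x,y$.
- **(A.2)** The function $r$ is proper, closed and convex, and it is finite at the starting point $x_0$.

Let $x^*$ be the unique minimizer and $F^*=F(x^*)$. As in [19], we put

$$L\triangleq\frac1m\sum_{i=1}^mL_i,\qquad Q\triangleq L/\mu.$$

An algorithm knows the norm, $r$, $x_0$, $\mu$ and the $L_i$. A *query* $(i,x)$ returns $f_i(x)$ and $\nabla f_i(x)$, and only queries are counted. An output $\hat x$ is *$\epsilon$-optimal* if $\mathbb E F(\hat x)-F^*\le\epsilon(F(x_0)-F^*)$.

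In this section we may assume that all $L_i$ equal $L$. Indeed, splitting $f_i$ into $\lceil L_i/L\rceil$ equal parts and rescaling writes $f$ as an average of at most $2m$ functions that are $2L$-smooth. This changes only absolute constants.

We fix an auxiliary Euclidean norm $|\cdot|$ and a number $\rho\ge1$ such that

$$\|h\|\le|h|\le\rho\|h\|\qquad\text{for all }h.\tag{4}$$

With respect to $|\cdot|$, the components are $L$-smooth and $f$ is $(\mu/\rho^2)$-strongly convex. We use two known facts. First, a nonnegative $L$-smooth function satisfies

$$\|\nabla\phi(x)\|_*^2\le2L\phi(x),\qquad\text{and hence}\qquad\phi(y)\le2\phi(x)+L\|y-x\|^2.\tag{5}$$

The first inequality follows by minimizing the quadratic upper bound at $x$. The second follows from that upper bound and Young's inequality. Second, we use the following guarantee.

**Katyusha** [3, Theorem 2.1]. *Let $G=\frac1s\sum_{t=1}^s\phi_t+\psi$. Suppose that, in a Euclidean norm, each $\phi_t$ is convex and $L$-smooth, and $\psi$ is known, closed and $\lambda$-strongly convex. From any $y\in\operatorname{dom}\psi$ and for any $\delta\in(0,\frac12]$, Katyusha uses $O((s+\sqrt{sL/\lambda})\log(1/\delta))$ component gradients to return $y'$ with $\mathbb EG(y')-\min G\le\delta(G(y)-\min G)$.*

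Our first lemma bounds the drop in the optimal value when $f$ is replaced by a sample average. The sample average need not be strongly convex, so a direct argument would put the small constant $\lambda$ in the denominator. The lemma shows that $\mu$ appears there instead, and that $\lambda$ enters only through a logarithm. The proof averages the sampled minimizer over part of the sample, in the spirit of bagging [14]. It then uses strong convexity to control martingale increments, an idea that goes back to [17].

**Lemma 2.1** *Under (A.1), let $\phi_1,\dots,\phi_m$ be convex $L$-smooth functions with average $f$. Let $\psi$ be proper, closed and $\lambda$-strongly convex with respect to $|\cdot|$, where $0<\lambda\le L$. Let $u$ minimize $f+\psi$, and put*

$$\sigma^2=\frac1m\sum_{i=1}^m\|\nabla\phi_i(u)-\nabla f(u)\|_*^2.$$

*Draw $i_1,\dots,i_s$ independently and uniformly, where $s$ is a positive even integer with $s\ge6Q\log(L/\lambda)$. Then $\widehat G=\frac1s\sum_t\phi_{i_t}+\psi$ satisfies*

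$$\mathbb E\big[\widehat G(u)-\min\widehat G\big]\le\frac{12\sigma^2}{\mu s}.$$

**Proof:** Let $z$ be the minimizer of $\widehat G$. It is a symmetric function of the sample. Define

$$n_t=\nabla\phi_{i_t}(u)-\nabla f(u),\qquad\bar\psi(x)=\psi(x)-\psi(u)+\langle\nabla f(u),x-u\rangle.$$

Since $-\nabla f(u)\in\partial\psi(u)$, we have $\bar\psi(x)\ge\frac\lambda2|x-u|^2$. By symmetry, $\Theta\triangleq-\mathbb E\langle n_t,z-u\rangle$ does not depend on $t$. Expanding $\widehat G(z)-\widehat G(u)$ and using symmetry again gives, for every $t$,

$$\mathbb E\big[\widehat G(u)-\widehat G(z)\big]+\mathbb ED_{\phi_{i_t}}(z,u)+\mathbb E\bar\psi(z)=\Theta.\tag{6}$$

The three terms on the left are nonnegative, so it suffices to bound $\Theta$.

For $0\le t\le s$, let $z_t=\mathbb E[z\mid i_1,\dots,i_t]$ and $A_t=\mathbb ED_f(z_t,u)\ge0$. For $t\ge1$, let $\delta_t=\mathbb E\|z_t-z_{t-1}\|^2$. Strong convexity of $f$ and the martingale property give

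$$A_t-A_{t-1}\ge\frac\mu2\,\delta_t.\tag{7}$$

The vector $n_t$ has mean zero and is independent of $z_{t-1}$. Therefore

$$\Theta=-\mathbb E\langle n_t,z_t-z_{t-1}\rangle\le\sigma\sqrt{\delta_t}.\tag{8}$$

Since $i_t$ is independent of $z_{t-1}$, inequality (5) yields

$$A_{t-1}=\mathbb ED_{\phi_{i_t}}(z_{t-1},u)\le2\,\mathbb ED_{\phi_{i_t}}(z_t,u)+L\delta_t.$$

By the conditional Jensen inequality and (6), the expectation on the right is at most $\Theta$. Together with (7), this gives $A_{t-1}\le2\Theta+2Q(A_t-A_{t-1})$, that is,

$$A_t-2\Theta\ge\Big(1+\frac1{2Q}\Big)(A_{t-1}-2\Theta).\tag{9}$$

On the other hand, (4) and (6) give $A_s\le\frac L2\mathbb E|z-u|^2\le(L/\lambda)\Theta$. Since $(1+\frac1{2Q})^{s/2}\ge e^{s/(6Q)}\ge L/\lambda$, iterating (9) over the second half of the sample shows that $A_{s/2}\le3\Theta$. We now apply (8) and (7) to the first half:

$$\frac s2\,\Theta^2\le\sigma^2\sum_{t\le s/2}\delta_t\le\frac{2\sigma^2}\mu A_{s/2}\le\frac{6\sigma^2}\mu\,\Theta.$$

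Hence $\Theta\le12\sigma^2/(\mu s)$. □

The lemma places the sampled minimizer near $u$ in the norm $|\cdot|$, but its objective value may still be large. To pass from distances to objective values, we add regularizers of geometrically increasing strength. This device was used in [4, 7] to make gradients small. We control $\sigma$ with the snapshot correction of SVRG, following [21].

**Theorem 2.2** *Suppose (A.1)-(A.2) and (4) hold, and let $J=\lfloor\log_2(\rho^2Q)\rfloor+1$. For $\epsilon\le\frac12$, a randomized algorithm returns an $\epsilon$-optimal solution after*

$$O\Big(\big(m+\min\{\rho\sqrt{mQ},\ \rho QJ^{3/2}+QJ^3\}\big)\log\tfrac1\epsilon\Big)$$

*queries.*

**Proof:** It is enough to give a stage that maps a point $\tilde x$ with gap $\Delta=F(\tilde x)-F^*$ to a point with expected gap at most $\frac34\Delta$. Put

$$\kappa=\rho^2Q,\qquad\lambda_j=2^j\mu/\rho^2,\qquad y_0=\tilde x.$$

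Then $\lambda_j\le L$ for $j<J$, and $\lambda_J>L$. Given $y_0,\dots,y_j$, define

$$G_j(x)=F(x)+\sum_{a=0}^j\frac{\lambda_a}2|x-y_a|^2,\qquad u_j=\arg\min G_j,\qquad V_j=G_j(u_j)-F^*.$$

The function $F$ is $\lambda_0$-strongly convex with respect to $|\cdot|$. Evaluating $G_0$ at $(\tilde x+x^*)/2$ therefore gives $V_0\le\Delta/2$.

For the first bound, run Katyusha on $G_0$ from $\tilde x$ with $\delta=\frac12$. This takes $O(m+\rho\sqrt{mQ})$ queries, and the expected gap is at most $V_0+\frac12(\Delta-V_0)\le\frac34\Delta$.

For the second bound, let $s=2\lceil10^4QJ\rceil$ and use the following stage.

1. Query all components at $\tilde x$, and set $\phi_i(x)=f_i(x)+\langle\nabla f(\tilde x)-\nabla f_i(\tilde x),x\rangle$.
2. For $j=0,\dots,J-1$, form $\widehat G_j$ from $G_j$ by replacing $f$ with the average of $s$ freshly sampled functions $\phi_i$. Obtain $y_{j+1}$ by running Katyusha on $\widehat G_j$ from $\tilde x$ with $\delta=1/(1100\kappa J)$.
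3. Return $x^+=\arg\min_x\{\langle\nabla f(y_J),x\rangle+r(x)+\frac L2|x-y_J|^2\}$.

The number of queries is

$$2m+O\Big(J\sum_{j<J}\big(s+\sqrt{sL/\lambda_j}\big)\Big)=O\big(m+QJ^3+\rho QJ^{3/2}\big).$$

To analyze the stage, fix $j<J$, condition on $y_0,\dots,y_j$, and write $U_j=V_j+\Delta$. Applying (5) to $D_{f_i}(\cdot,x^*)$ gives, for every $x$,

$$\frac1m\sum_i\|\nabla f_i(x)-\nabla f_i(x^*)\|_*^2\le2LD_f(x,x^*)\le2L(F(x)-F^*).$$

Since $F(u_j)-F^*\le V_j$, the vectors $\nabla f_i(u_j)-\nabla f_i(\tilde x)$ have mean squared dual norm at most $4LU_j$. Centering them multiplies this bound by at most 4, so $\sigma^2\le16LU_j$ at $u_j$. Lemma 2.1 with $\psi=G_j-f$ and $\lambda=\lambda_j$ now gives

$$\mathbb E\big[\widehat G_j(u_j)-\min\widehat G_j\big]\le\frac{192\,Q}{s}U_j\le\frac{U_j}{100J}.\tag{10}$$

Next we bound the error of the inner solver. Strong convexity gives $|\tilde x-u_j|^2\le4U_j/\lambda_0$, so

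$$G_j(\tilde x)-F^*\le\Delta+\sum_{a\le j}\lambda_a\big(|\tilde x-u_j|^2+|u_j-y_a|^2\big)\le\Delta+8\kappa U_j+2V_j\le10\kappa U_j.$$

As $\mathbb E\widehat G_j=G_j$, this and (10) show that $\mathbb E[\widehat G_j(\tilde x)-\min\widehat G_j]\le11\kappa U_j$. By the choice of $\delta$,

$$\mathbb E\big[\widehat G_j(y_{j+1})-\min\widehat G_j\big]\le\frac{U_j}{100J}.\tag{11}$$

The function $\widehat G_j$ is $\lambda_j$-strongly convex with respect to $|\cdot|$. Comparing $u_j$ and $y_{j+1}$ with its minimizer and using (10)-(11), we get $\lambda_j\mathbb E|u_j-y_{j+1}|^2\le8U_j/(100J)$. Evaluating $G_{j+1}$ at $u_j$ gives $V_{j+1}\le V_j+\lambda_j|u_j-y_{j+1}|^2$. Hence $\mathbb EU_{j+1}\le(1+0.08/J)U_j$. Removing the conditioning, we obtain

$$\mathbb EV_J\le\tfrac32e^{0.08}\Delta-\Delta\le\tfrac34\Delta.$$

Finally, smoothness and convexity of $f$ give

$$F(x^+)\le\min_x\Big\{F(x)+\frac L2|x-y_J|^2\Big\}\le\min G_J=F^*+V_J.\qquad\square$$

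**Corollary 2.3** *Under (A.1)-(A.2), for every norm, $Q\ge2$ and $\epsilon\le\frac12$, a randomized algorithm returns an $\epsilon$-optimal solution after $O\big((m+Q\sqrt{\min\{m,Q\log^3Q\}})\log(1/\epsilon)\big)$ queries.*

**Proof:** Choose in advance any function $\varphi$ that is $\mu$-strongly convex and $L$-smooth in the given norm. One exists by (A.1). After convolution with a smooth, compactly supported density, $\varphi$ is twice differentiable with the same constants. Then $|h|^2=\langle\nabla^2\varphi(0)h,h\rangle/\mu$ satisfies (4) with $\rho=\sqrt Q$. Apply Theorem 2.2. □

## 3 Lower Bound Analysis

From now on, hard instances have $r=0$ and $x_0=0$, and $|\cdot|$ is the standard Euclidean norm. Classical lower bounds use a chain of coordinates [15], hidden from the algorithm by thresholds and random directions [20]. We replace the chain by a layered de Bruijn network. Its width makes every coordinate expensive to move, which gives strong convexity in a norm resembling $\ell_\infty$. Its bounded degree makes it slow to explore.

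**The network.** Fix integers $q\ge0$, $W=2^q$ and $B\ge\max\{q,1\}$. Fix a positive multiple $N$ of $B$, and reals $\gamma\ge1$ and $\nu>0$, such that

$$\gamma\nu\le\tfrac14,\qquad\ell\triangleq\sqrt{\gamma/\nu}\le N.\tag{12}$$

The node set is $V=\{0,\dots,2N\}\times\mathbb Z_W$, and node $(t,a)$ has *level* $t$. For $1\le t\le2N$, node $(t-1,a)$ is joined to $(t,2a)$ and $(t,2a+1)$. For $W=1$ these are two parallel edges. Every node has exactly two edges to each neighboring level. *Block* $j\ge1$ consists of the nodes with levels in $((j-1)B,jB]$, together with the $2WB$ edges that join these nodes to their preceding levels.

A *labeling* $\xi$ gives each node of positive level a label in $\{1,\dots,R\}$, where $R$ will be large. The *address* of a node of level 0 is the node itself. The address of a node $v$ in block $j$ is the triple

$$\big(v,\ \text{the label of }v,\ \text{the labels of all nodes in blocks }1,\dots,j-1\big).$$

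We index the coordinates of $\mathbb R^n$ by any finite set containing all possible addresses. Given $\xi$, we write $x_v$ for the coordinate of $x$ at the address of $v$. For an edge $e=uv$, we write $\partial_ex=x_u-x_v$. Coordinates that are not the address of a node under $\xi$ are *idle*.

**The functions.** Fix a smooth function $\zeta:\mathbb R\to[0,1]$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. For $\theta\in(0,1/e)$, let

$$\chi_k(y)=\zeta\Big(k+\frac{\log y}{\log(1/\theta)}\Big),\qquad\chi_k(0)=0.$$

Thus $\chi_k=0$ on $[0,\theta^k]$ and $\chi_k=1$ on $[\theta^{k-1},\infty)$. For a node $v$ and an edge $e=uv$, put

$$\alpha_v(x)=\chi_2\Big(\frac{x_v^2}{1+|x|^2}\Big),\qquad\beta_e(x)=\chi_3\Big(\frac{x_u^2+x_v^2}{1+|x|^2}\Big).$$

Given weights $w_{ie}\ge0$ with $\frac1M\sum_{i=1}^Mw_{ie}=1$ for each edge, we define $M$ components

$$f_i(x)=\frac{|x|^2}2-\sum_{v\text{ of level }0}x_v-\frac{1-\nu}2\sum_v\alpha_v(x)\,x_v^2+\frac\gamma2\sum_ew_{ie}\,\beta_e(x)\,(\partial_ex)^2.\tag{13}$$

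These functions are infinitely differentiable, and their average $f$ does not depend on the weights. We call the summands in the last two sums *node terms* and *edge terms*.

A coordinate is *small* at $x$ if its square is at most $\theta^3(1+|x|^2)/4$. At most $4/\theta^3$ coordinates fail to be small. The term of a small node vanishes near $x$, and so does the term of an edge with two small endpoints.

With $a_v=1-(1-\nu)\alpha_v(x)\in[\nu,1]$, define the quadratic form

$$\mathcal E_x(h)=\sum_{z\text{ idle}}h_z^2+\sum_va_vh_v^2+\gamma\sum_e\beta_e(x)(\partial_eh)^2\ \ge\ \nu|h|^2.$$

The two thresholds are ordered so that

$$\text{for each edge }e=uv,\quad\text{either }\beta_e(x)=1\ \text{ or }\ a_u=a_v=1.\tag{14}$$

The next lemma shows that the cutoffs barely affect the curvature, and that an accurate solution must reach level $N$.

**Lemma 3.1** *There is a $\theta$, depending only on $M,W,N,\gamma,\nu$, such that the following hold for all labelings, all weights and all $x,h$.*

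*(a) $0\le\langle\nabla^2f_i(x)h,h\rangle\le2|h|^2+\gamma\sum_ew_{ie}(\partial_eh)^2$, and $\langle\nabla^2f(x)h,h\rangle\ge\frac12\mathcal E_x(h)$.*

*(b) If every node of level at least $N$ is small at $x$, then $f(x)-f^*\ge\frac1{32}e^{-2N/\ell}(f(0)-f^*)$.*

**Proof:** (a) Up to its coefficient, each node or edge term has the form $\zeta(k+\tau\omega(x))A(x)$. Here $\tau=1/\log(1/\theta)$ and $\omega(x)=\log|\Pi x|^2-\log(1+|x|^2)$, where $\Pi$ projects onto one or two coordinates. The factor $A$ is $x_v^2$ or $(\partial_ex)^2$. The term vanishes near points with $\Pi x=0$. Elsewhere,

$$|A|\le2|\Pi x|^2,\quad|\nabla A|\le4|\Pi x|,\quad|\nabla\omega|\le\frac4{|\Pi x|},\quad\|\nabla^2\omega\|_{\rm op}\le\frac4{|\Pi x|^2}.$$

By the product rule, the Hessian of the term differs from $\zeta(k+\tau\omega)\nabla^2A$ by $O(\tau)$ in operator norm, with an absolute constant. The number of terms and their coefficients are bounded in terms of $M,W,N,\gamma$. For small $\theta$, the total error in each $\nabla^2f_i$ is therefore at most $\nu/2$. Without this error, the Hessian form of $f$ is $\mathcal E_x$, and that of $f_i$ lies between $\nu|h|^2$ and $|h|^2+\gamma\sum_ew_{ie}(\partial_eh)^2$. This proves (a).

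(b) Replace all $\alpha_v$ and $\beta_e$ in $f$ by 1. We claim that the resulting quadratic is minimized by the point $x^*$ that vanishes on idle coordinates and equals

$$y_t=A_0\cosh\big(\vartheta(2N+\tfrac12-t)\big)$$

on level $t$. Here $\vartheta>0$ solves $2\cosh\vartheta-2=\nu/(2\gamma)$, and $A_0>0$ is fixed by $\nu y_0+2\gamma(y_0-y_1)=1$. Indeed, the last equation is stationarity at level 0. Stationarity at the other levels reads $\nu y_t+2\gamma(2y_t-y_{t-1}-y_{t+1})=0$ with $y_{2N+1}=y_{2N}$, which holds by the choice of $\vartheta$.

The $y_t$ are positive and independent of $\theta$. For small $\theta$, all cutoffs equal 1 near $x^*$, so $x^*$ also minimizes the convex function $f$. We have $e^{-\vartheta}y_{t-1}\le y_t\le y_{t-1}$ and $\vartheta^2\le\nu/(2\gamma)\le\ell^{-2}$. Consequently,

$$f(0)-f^*=W\Big(\frac\nu2\sum_ty_t^2+\gamma\sum_{t\ge1}(y_{t-1}-y_t)^2\Big)\le\nu W\sum_ty_t^2,$$

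$$\sum_{t\ge N}y_t^2\ge e^{-2N/\ell}\sum_{t\le N}y_t^2\ge\frac12e^{-2N/\ell}\sum_ty_t^2.$$

If $f(x)>f(0)$, there is nothing to prove. Otherwise, (a) gives $|x-x^*|^2\le4(f(0)-f^*)/\nu$, a bound independent of $\theta$ and $R$. For small $\theta$, every small coordinate of such an $x$ has absolute value at most $y_{2N}/2$. Hence

$$f(x)-f^*\ge\frac\nu4|x-x^*|^2\ge\frac{\nu W}{16}\sum_{t\ge N}y_t^2,$$

and (b) follows. □

We fix such a $\theta$, and stress that it does not depend on $R$ or $n$. The width of the network enters through the following Sobolev-type inequality.

**Lemma 3.2** *Let $2<p\le\infty$ and $C_p=(2^{1/2-1/p}-1)^{-1}$. For all $x$ and $h$,*

$$\sum_e(\partial_eh)^2\le8\,\mathcal E_x(h),\qquad\|(h_v)_{v\in V}\|_p\le\Big(3C_p+|V|^{1/p}\sqrt{\frac2{W\sqrt{\gamma\nu}}}\,\Big)\sqrt{\mathcal E_x(h)}.$$

**Proof:** Write $\mathcal E=\mathcal E_x(h)$. By (14), each edge satisfies $(\partial_eh)^2\le\gamma\beta_e(\partial_eh)^2+2a_uh_u^2+2a_vh_v^2$. Degrees are at most 4, so summing gives the first claim.

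Next we bound the mean $P_t$ of $h_v^2$ over level $t$. Each edge satisfies

$$\sqrt{\gamma\nu}\,|h_u^2-h_v^2|\le\gamma\beta_e(\partial_eh)^2+\tfrac12(a_uh_u^2+a_vh_v^2).$$

When $\beta_e=1$, this follows from Young's inequality and $a_u,a_v\ge\nu$. Otherwise it follows from (14) and $\sqrt{\gamma\nu}\le\frac12$. Since $P_{t-1}-P_t$ is the average of $h_u^2-h_v^2$ over the $2W$ edges between the two levels, we get

$$\sum_t|P_t-P_{t-1}|\le\frac{\mathcal E}{W\sqrt{\gamma\nu}}.$$

By (12), also $\min_tP_t\le\mathcal E/(\nu WN)\le\mathcal E/(W\sqrt{\gamma\nu})$. Thus the mean $\bar h_t$ of $h$ over any level satisfies

$$\bar h_t^2\le P_t\le\frac{2\mathcal E}{W\sqrt{\gamma\nu}}.\tag{15}$$

From each node $v$, take a random walk of $q$ steps, toward higher levels if $v$ has level at most $N$ and toward lower levels otherwise. Each step shifts the $q$ binary digits of the position and inserts a fair bit. The walk therefore ends uniformly on a level $t(v)$, and its $k$-th edge is uniform on a set $E_k(v)$ of $2^k$ edges. Hence

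$$|h_v-\bar h_{t(v)}|\le\sum_{k=1}^qg_k(v),\qquad g_k(v)\triangleq\Big(2^{-k}\sum_{e\in E_k(v)}(\partial_eh)^2\Big)^{1/2}.$$

An edge lies in $E_k(v)$ for at most $2^k$ nodes $v$, namely at most $2^{k-1}$ in each direction. So $\|g_k\|_2^2\le8\mathcal E$ and $\|g_k\|_\infty^2\le2^{-k}\cdot8\mathcal E$, which give $\|g_k\|_p\le2^{-k(1/2-1/p)}\sqrt{8\mathcal E}$. Summing over $k$ and adding the contribution of (15) proves the second claim. □

Although $f$ is poorly conditioned in the Euclidean norm, a single norm makes it strongly convex with an absolute constant for every labeling. Writing $\partial_e^{\xi'}$ for the differences under a labeling $\xi'$, we define

$$\|h\|^2=\nu|h|^2+\max_{\xi'}\sum_j\ \max_{e\text{ in block }j}(\partial_e^{\xi'}h)^2.\tag{16}$$

This is a norm, since it is a maximum of Euclidean norms. The maximum over branches of a tree is reminiscent of the James tree space [11].

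**Lemma 3.3** *If $\gamma\nu=1/(4W^2)$, then for every labeling $f$ is $\frac1{2500}$-strongly convex in the norm (16).*

**Proof:** Fix the true labeling $\xi$, and write $\mathcal E=\mathcal E_x(h)$. By Lemma 3.2 with $p=\infty$, every coordinate of $h$, idle or not, has square at most $100\mathcal E$.

Take another labeling $\xi'$ and one edge from each block. Let $j_0$ be the first block in which the labelings differ, with $j_0=\infty$ if there is none. We bound the contribution of the chosen edges to (16).

- In blocks $j<j_0$, the endpoints have the same addresses under both labelings. These edges contribute at most $8\mathcal E$.
- Blocks $j_0$ and $j_0+1$ contribute at most $400\mathcal E$ each.
- In blocks $j\ge j_0+2$, the addresses of both endpoints record the labels that $\xi'$ gives to block $j_0$. They are therefore idle under $\xi$. Each is used by at most two chosen edges, so the contribution is at most $4\mathcal E$.

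Since $\nu|h|^2\le\mathcal E$, we obtain $\|h\|^2\le813\,\mathcal E$. Lemma 3.1(a) completes the proof. □

We now give each edge to a single component, called its *owner*. To cross an edge, an algorithm has to find that component. A path-counting argument, as in first-passage percolation [12], shows that exploring many routes at once gains only a constant factor.

**Lemma 3.4** *Let $M=4WB$, and draw the labeling uniformly. Independently for each block, draw a uniform injection $\pi$ from its edges into $\{1,\dots,M\}$. Set $w_{ie}=M$ if $\pi(e)=i$, and $w_{ie}=0$ otherwise. If $R$ is large enough, then every algorithm making at most $MN/600$ queries returns a point $\hat x$ with*

$$\mathbb Ef(\hat x)-f^*\ge\tfrac1{64}e^{-2N/\ell}(f(0)-f^*).$$

**Proof:** We condition on the algorithm's own randomness, so that it is deterministic. Let $T=\lfloor MN/600\rfloor$.

*A simulated oracle.* The simulation keeps a set of *known* nodes, initially level 0, and a set of *open* edges, initially empty. It handles a query $(i,x)$ in three steps.

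1. Every edge with owner $i$ that had a known endpoint before this query becomes open. Its endpoints become known.
2. If a node of level $jB$ is now known, all nodes of block $j$ become known and all its edges become open. The first time this happens, *phase* $j$ ends and phase $j+1$ begins.
3. The answer is computed from (13), keeping only the node terms of known nodes and the edge terms of open edges.

Call the simulated run *bad* if some query point, or the output, has a coordinate that is not small at a node that is unknown when the point is chosen. If the run is not bad, every omitted term has weight zero or vanishes near the query point. The simulated and true runs then coincide.

Fix a node $v$ of positive level, all owners, and all labels except that of $v$. No node of a later block is known before $v$, so the points chosen while $v$ is unknown do not depend on its label. The address of $v$ is uniform on $R$ coordinates. A union bound shows that the run is bad with probability at most $4(T+1)|V|/(\theta^3R)$. We take $R$ large enough that this is at most $\frac14$.

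*The length of a phase.* Call phase $j$ *fast* if it is completed within $S=MB/300$ queries of its start. In a fast phase, take the node that ended it, and trace back the edges through which nodes first became known. This gives a self-avoiding path in block $j$ that starts at level $(j-1)B$ and has at least $B$ edges. Its first $B$ edges $e_1,\dots,e_B$ have the following properties for some $1\le k_1<\dots<k_B\le S$:

- Edge $e_a$ is first opened, in step 1, by the $k_a$-th query of the phase.
- For $a\ge2$, edge $e_a$ has no known endpoint before the $k_{a-1}$-th query of the phase.

Fix such edges and times. Let $\mathcal A_a$ be the event that these properties hold for $e_1,\dots,e_a$, with $\mathcal A_0$ the sure event. We claim that

$$\mathbb P(\mathcal A_a)\le\frac2M\,\mathbb P(\mathcal A_{a-1}).\tag{17}$$

Condition on the labeling and on all owners except $\pi(e_a)$. Then $\pi(e_a)$ is uniform on at least $M-2WB=M/2$ values. Until $e_a$ opens, the run agrees with the run in which $e_a$ has no owner. So at most one value of $\pi(e_a)$ produces $\mathcal A_a$, namely the index of the $k_a$-th query of the phase in that run. If such a value exists, then $\mathcal A_{a-1}$ holds for every value of $\pi(e_a)$. For $a=1$ this is trivial. For $a\ge2$ it holds because the owner of $e_a$ plays no role up to and including the $k_{a-1}$-th query. This proves (17).

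There are at most $2W\cdot3^{B-1}\le6^B$ choices of edges, and at most $(eS/B)^B$ choices of times. Therefore

$$\mathbb P(\text{phase }j\text{ is fast})\le\Big(6\cdot\frac{eS}B\cdot\frac2M\Big)^B=\Big(\frac e{25}\Big)^B\le\frac18.$$

*Conclusion.* If the first $N/B$ phases finish within $T\le\frac12(N/B)S$ queries, at least half of them are fast. By Markov's inequality, this has probability at most $\frac14$. So with probability at least $\frac12$, the run is not bad and no node of level at least $N$ becomes known. All those nodes are then small at $\hat x$, and Lemma 3.1(b) applies. □

To use this construction with $m\ge M$ components, we split $\{1,\dots,m\}$ into $M$ groups of sizes $m_1,\dots,m_M\ge m/(2M)$. Each member of group $i$ receives the function $\frac m{Mm_i}f_i$. This *replication* preserves $f$ and at most doubles the smoothness constants. One query to the new problem is simulated by one query to the old one.

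**Theorem 3.5** *Let $m\ge4$, $Q\ge4\cdot10^4$ and $\epsilon\le10^{-4}$. There are a dimension $n$ and a norm on $\mathbb R^n$ with the following property. Every randomized algorithm that is $\epsilon$-optimal on all problems satisfying (A.1), with $m$ components, condition number $Q$ and $r=0$, needs*

$$\Omega\Big(Q\sqrt{\min\{m,Q\}}\,\log\tfrac1\epsilon\Big)$$

*queries.*

**Proof:** Let $M\ge4$ be the largest power of four not exceeding $\min\{m,10^{-4}Q\}$. Set

$$W=B=\tfrac12\sqrt M,\qquad\gamma=\frac{Q}{10^4M},\qquad\nu=\frac1{M\gamma}.$$

Then $\gamma\ge1$, $\gamma\nu=1/(4W^2)$ and $\ell=\gamma\sqrt M\ge2B$. Let $N$ be the largest multiple of $B$ not exceeding $\frac\ell4\log\frac1\epsilon$. Since $\log\frac1\epsilon\ge9$, we have $N\ge\frac\ell8\log\frac1\epsilon\ge\ell$. Thus (12) holds.

We use the norm (16) and the random instance of Lemma 3.4. Each component owns at most one edge per block, so Lemma 3.1(a) gives

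$$0\le\langle\nabla^2f_i(x)h,h\rangle\le2M\gamma\|h\|^2.$$

After replication, (A.1) holds with $L_i=4M\gamma$ and, by Lemma 3.3, with $\mu=1/2500$. The condition number is $Q$.

The quantity $f(0)-f^*$ is the same for all instances, and $\frac1{64}e^{-2N/\ell}\ge\sqrt\epsilon/64>\epsilon$. By Lemma 3.4, an algorithm with at most $MN/600$ queries fails to be $\epsilon$-optimal on some instance. Finally,

$$MN\ge\frac{M\ell}8\log\frac1\epsilon=\frac{Q\sqrt M}{8\cdot10^4}\log\frac1\epsilon,\qquad M\ge\frac{\min\{m,Q\}}{4\cdot10^4}.\qquad\square$$

**Corollary 3.6** *For $m\ge4$, $Q\ge4\cdot10^4$ and $\epsilon\le10^{-4}$, both inequalities in (3) hold.*

**Proof:** In view of Corollary 2.3 and Theorem 3.5, only the standard bound $\Omega(m)$ remains. On Euclidean $\mathbb R^m$, take $f_i(x)=\frac12|x|^2-\varsigma_ix_i$ with independent random signs $\varsigma_i$. After at most $m/2$ queries, at least half of the signs are unseen. The expected gap is then at least half of the initial gap. □

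## 4 Applications to the Proximal Incremental Aggregated Gradient Method

PIAG is iteration (2) with $g_k=\frac1m\sum_i\nabla f_i(x_{\tau_{i,k}})$, where $\max\{0,k-K\}\le\tau_{i,k}\le k$. The argument in [19] uses the non-expansiveness of the Euclidean proximal map. We avoid it by comparing each step with a point on the segment $[x_k,x^*]$, as in [16].

**Theorem 4.1** *Under (A.1)-(A.2), in any norm, PIAG with $\eta=\frac1{8L(K+1)}$ satisfies*

$$F(x_k)-F^*\le\Big(1+\frac1{16Q(K+1)}\Big)^{-k}(F(x_0)-F^*).$$

**Proof:** Let $d_k=\|x_{k+1}-x_k\|$, with $d_k=0$ for $k<0$. The error $e_k=g_k-\nabla f(x_k)$ satisfies $\|e_k\|_*\le L\sum_{j=k-K}^{k-1}d_j$. Smoothness of $f$, the minimality in (2) and convexity of $f$ give, for every $x$,

$$F(x_{k+1})\le F(x)+\langle e_k,x-x_{k+1}\rangle+\frac{\|x-x_k\|^2-d_k^2}{2\eta}+\frac L2d_k^2.$$

By Young's inequality, the inner product is at most $\frac{3\eta}2\|e_k\|_*^2+\frac1{2\eta}\|x-x_k\|^2+\frac1{4\eta}d_k^2$.

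Put $\omega=\eta\mu/2$ and $x=x_k+\frac\omega{1+\omega}(x^*-x_k)$. Strong convexity gives

$$F(x)+\frac1\eta\|x-x_k\|^2-F^*\le\frac{F(x_k)-F^*}{1+\omega}.$$

Since $L/2\le1/(16\eta)$, it follows that

$$F(x_{k+1})-F^*\le\frac{F(x_k)-F^*}{1+\omega}-\frac3{16\eta}d_k^2+\frac{3\eta L^2K}2\sum_{j=k-K}^{k-1}d_j^2.$$

Multiply by $(1+\omega)^{k+1}$ and sum over the iterations. The total coefficient of $d_j^2$ is at most

$$(1+\omega)^{j+1}\Big(-\frac3{16\eta}+\frac{3\eta L^2K^2}2(1+\omega)^K\Big).$$

This is negative because $\eta LK\le\frac18$ and $(1+\omega)^K\le e^{1/16}$. The remaining terms telescope to the claim. □

Cyclic PIAG has $K=m-1$ and makes one query per iteration after an initial pass. It therefore needs $O(mQ\log(1/\epsilon))$ queries. We show that this is optimal by combining our construction with the adversary of [20], which withholds each link from the components queried first.

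**Theorem 4.2** *For $m\ge4$, $Q\ge4\cdot10^4$ and $\epsilon\le10^{-4}$, we have $T_{\rm det}=\Theta(mQ\log(1/\epsilon))$.*

**Proof:** Only the lower bound remains. Take $W=B=1$, $\gamma=Q/(2\cdot10^4)$ and $\nu=1/(4\gamma)$, so that $\ell=2\gamma$. Choose $N$ as in Theorem 3.5. We use (13) with $M=m$ components, the norm (16), and $R>4Nm/\theta^3$.

Consider a deterministic algorithm that makes fewer than $N\lfloor m/2\rfloor$ queries. Treat its output as one more query, and pad the run to $N$ rounds of $\lfloor m/2\rfloor$ queries. During round $j$, the labels and weights of blocks $1,\dots,j-1$ are already fixed. We answer from (13), omitting the node and edge terms of blocks $j,j+1,\dots$. At the end of the round we make two choices.

- On both edges of block $j$, the components queried in this round get weight zero. The others get equal weights, which are at most 2.
- The node of level $j$ gets a label that does not appear, as the label of that node, in any address that was not small at some query so far. Such a label exists by the choice of $R$.

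After round $N$, we choose the remaining labels arbitrarily and set the remaining weights to 1.

All nodes of level at least $j$ are small at the queries of round $j$. So every omitted term has weight zero or vanishes near the query point, and all answers agree with the final instance. The nodes of level at least $N$ are small at the output. By Lemma 3.1(b), its relative gap is at least $\sqrt\epsilon/32>\epsilon$.

By Lemmas 3.1(a) and 3.3, the instance satisfies (A.1) with $L_i=8\gamma$ and $\mu=1/2500$, so its condition number is $Q$. Since $N\ge\frac\gamma4\log\frac1\epsilon$, the bound follows. □

## 5 Applications to Schatten Norms

A network with two blocks already gives a separation in standard matrix norms. Let $\|h\|_{S_p}$ be the $\ell_p$ norm of the singular values of $h$, so that $p=\infty$ is the spectral norm.

**Theorem 5.1** *Fix $2<p\le\infty$ and $\epsilon=10^{-3}$. Let $d$ be large enough in terms of $p$, let $m\ge d$, and let $Q=360(C_p+1)^2d$. Consider problems satisfying (A.1)-(A.2) in the Schatten $p$-norm, on matrices with $d$ rows and sufficiently many columns. Their randomized query complexity is*

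$$\Omega\big(m+d^{3/2-1/p}\big)\qquad\text{and}\qquad O_p\big(m+d^{3/2-1/p}\log^{3/2}d\big).$$

*In particular, for $m=d$ it is not $O_p(m+Q)$.*

**Proof:** The Frobenius norm satisfies (4) with $\rho=d^{1/2-1/p}$, so the upper bound follows from Theorem 2.2. The example in Corollary 3.6, placed on $m$ entries of the matrix, has condition number at most $d$. It gives the bound $\Omega(m)$.

Let $M$ be the largest power of four not exceeding $d$. Let $B$ be the largest power of two not exceeding $\frac12M^{1/2-1/p}$. Set

$$W=\frac M{4B},\qquad\gamma=1,\qquad\nu=B^{-2},\qquad N=\ell=B.$$

For large $d$ we have $B\ge\max\{q,2\}$, so (12) holds. There are $|V|=W(2B+1)\le M\le d$ nodes. Give each node its own row and each possible address its own column. We identify an address of node $v$ with the entry in the row of $v$ and the column of that address.

For any labeling, the nodes occupy distinct rows and columns. Their part of a matrix $h$ therefore has Schatten norm $\|(h_v)\|_p$. The idle part has Schatten norm at most its Frobenius norm, which is at most $\sqrt{\mathcal E_x(h)}$. Since $|V|^{1/p}\sqrt{2B/W}\le M^{1/p}\sqrt{8B^2/M}\le\sqrt2$, Lemma 3.2 gives

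$$\|h\|_{S_p}\le3(C_p+1)\sqrt{\mathcal E_x(h)}.$$

By Lemma 3.1(a), $f$ is strongly convex with $\mu=1/(18(C_p+1)^2)$.

In the random instance of Lemma 3.4, each component owns at most two edges. Every entry of $h$ is at most $\|h\|_{S_p}$ in absolute value, and $|h|^2\le d\|h\|_{S_p}^2$. Lemma 3.1(a) thus bounds the smoothness constants by $2d+8M\le10d$. After replication we may take $L=20d$, so the condition number is $Q$.

Finally, $e^{-2}/64>10^{-3}$. By Lemma 3.4, an $\epsilon$-optimal algorithm needs more than $MB/600=\Omega(d^{3/2-1/p})$ queries. □

## References

[1] N. Agarwal, S. Kakade, R. Kidambi, Y. T. Lee, P. Netrapalli, and A. Sidford. Leverage score sampling for faster accelerated regression and ERM. In *Algorithmic Learning Theory*, 2020.

[2] J. M. Aguirre and D. M. Ostrovskii. Entropy-smooth convex optimization cannot be accelerated. *arXiv:2607.27476*, 2026.

[3] Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. *Journal of Machine Learning Research*, 18(221):1–51, 2018.

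[4] Z. Allen-Zhu. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. In *Advances in Neural Information Processing Systems 31*, 2018.

[5] A. Defazio, F. Bach, and S. Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. In *Advances in Neural Information Processing Systems 27*, 2014.

[6] J. Diakonikolas and C. Guzmán. Complementary composite minimization, small gradients in general norms, and applications to regression problems. *arXiv:2101.11041*, 2021.

[7] D. J. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, and B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. In *Conference on Learning Theory*, 2019.

[8] C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 31(1):1–14, 2015.

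[9] H. Hendrikx, L. Xiao, S. Bubeck, F. Bach, and L. Massoulié. Statistically preconditioned accelerated gradient method for distributed optimization. In *International Conference on Machine Learning*, 2020.

[10] P. Jain, S. Kakade, R. Kidambi, P. Netrapalli, and A. Sidford. Accelerating stochastic gradient descent for least squares regression. In *Conference on Learning Theory*, 2018.

[11] R. C. James. A separable somewhat reflexive Banach space with nonseparable dual. *Bulletin of the American Mathematical Society*, 80:738–743, 1974.

[12] H. Kesten. Aspects of first passage percolation. In *École d'Été de Probabilités de Saint-Flour XIV*, Lecture Notes in Mathematics 1180. Springer, 1986.

[13] G. Lan and Y. Zhou. An optimal randomized incremental gradient method. *Mathematical Programming*, 171:167–215, 2018.

[14] K. G. Larsen. Bagging is an optimal PAC learner. In *Conference on Learning Theory*, 2023.

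[15] Y. Nesterov. *Introductory Lectures on Convex Optimization: A Basic Course*. Springer, 2004.

[16] Y. Nesterov. Gradient methods for minimizing composite functions. *Mathematical Programming*, 140:125–161, 2013.

[17] G. Pisier. Martingales with values in uniformly convex spaces. *Israel Journal of Mathematics*, 20:326–350, 1975.

[18] M. Schmidt, N. Le Roux, and F. Bach. Minimizing finite sums with the stochastic average gradient. *Mathematical Programming*, 162:83–112, 2017.

[19] N. D. Vanli, M. Gürbüzbalaban, and A. Ozdaglar. A simple proof for the iteration complexity of the proximal gradient algorithm. NIPS, Barcelona, 2016.

[20] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. In *Advances in Neural Information Processing Systems 29*, 2016.

[21] L. Xiao and T. Zhang. A proximal stochastic gradient method with progressive variance reduction. *SIAM Journal on Optimization*, 24(4):2057–2075, 2014.
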